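\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{\operatorname{diam}}
\begin{document}

\title{Doubly Logarithmic Online Coresets for Learning Dynamic Systems under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online coreset selection lowers the cost of set-membership identification by retaining few samples, and existing guarantees allow $O(\ln K)$ selections in $K$ steps. In this work, we study how many selections a prescribed accuracy requires when the learner remembers only the retained samples and the time. Suppose that an error of order $e^{-s}$ is due at time $T(s)$, with a sufficiently large margin $\ln T(s)-s$, and let $\Lambda=\int ds/(\ln T(s)-s)$. Assume independent disturbances that come within $\epsilon$ of a known bound with probability $\Omega(\epsilon)$, and regressors in $\mathbb{R}^n$ that visit all directions. For $d$ unknown parameters, a descending threshold then meets every regular schedule, up to an explicit failure probability, with $(1+5/n)d\Lambda+O(d)$ samples. Conversely, for uniform disturbances and a small cube of systems under affine feedback, every rule with failure probability $\delta\le1/2$ needs nearly $(1-\delta)d\Lambda$ samples on average. Thus, in these settings, the full-data rate $1/K$ at a known horizon costs $\Theta(d\ln\ln K)$ selections, and the rate $K^{-1+\alpha}$ costs a number independent of $K$. Under ordinary persistent excitation, with disturbance mass $\Theta(\epsilon)$ at both bounds, a privately randomized rule attains the rate $1/K$ with $O(\sqrt{\ln K})$ selections.
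\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{et-membership} identification (SMI) describes an unknown system by the set of all parameters that agree with the data and with a disturbance bound. This feasible set always contains the true system, which makes it a natural input to robust adaptive control~\cite{lu}. Its description, however, grows with the data, and each change may require a transmission, a polyhedral computation or a new controller. A basic question is therefore how many samples a learner must react to in order to reach a given accuracy.

Selective updating goes back at least to Fogel and Huang~\cite{fogel}. It also underlies constraint propagation schemes~\cite{casini} and event-triggered learning~\cite{solowjow}. The closest work is that of Li, Shi and Shi~\cite{source}, who retain a sample when its cut passes sufficiently near the centroid of the feasible polytope, or beyond it. They show that the volume tends to zero under persistent excitation and a tight bound. Under further conditions on the disturbance tails and on the shape of the polytope, they bound the expected number of selections in $K$ steps by $O(\ln K)$. Their threshold trades accuracy against complexity, but the best possible trade-off is left open.

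The accuracy of SMI with all the data is well understood. Convergence was studied in~\cite{bai,akcay}, and finite-sample rates for dynamic systems were obtained in~\cite{li}. For uniform and similar disturbances the optimal order is $1/K$, whereas least squares attains only $K^{-1/2}$~\cite{zeng}. The fast rate also yields logarithmic regret in linear bandits~\cite{xu}. If each selection shrinks the volume by a constant factor, reaching diameter $1/K$ in $d$ dimensions takes about $d\ln K$ selections. A logarithmic number of messages also occurs in interactive estimation of a uniform location parameter~\cite{duchi}. Related budgets have been studied for one-bit estimation~\cite{kipnis}, censored regression~\cite{berberidis} and streaming algorithms with few state changes~\cite{jayaram}. We know of no published sublogarithmic guarantee for SMI, and of no lower bound that covers all selection rules.

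In this paper, we show that the logarithm can be avoided by using the time at which a sample is selected. The learner first asks for a very deep cut and then slowly lowers its demand. The first sample to qualify reveals both the size and the direction of the estimation error. Searching slowly when only one of two answers is costly is the idea behind doubly logarithmic regret in pricing~\cite{kleinberg,liu}, and ordering transmissions by informativeness appears in~\cite{blum}. Our update is the classical relaxation step~\cite{agmon}, used for bounded noise in~\cite{rangan}. The main difficulty is the converse, which must account for all information carried by timing, by silence and by real-valued samples from a dependent trajectory. The contributions are as follows.
\begin{enumerate}
\item A descending-threshold rule is designed (\textbf{Algorithm~\ref{alg}}). Under a tight bound and directional excitation, its coreset size is bounded by an explicit integral $\Lambda$ of the accuracy schedule (\textbf{Theorem~\ref{thm:upper}}).
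\item For uniform disturbances and a small cube of systems under affine feedback, the same integral bounds every selection rule from below (\textbf{Theorem~\ref{thm:lower}}). As the failure probability vanishes, the leading constants differ by the factor $1+5/n$, where $n$ is the regressor dimension. Error $O(1/K)$ at a known horizon thus costs $\Theta(d\ln\ln K)$ selections (\textbf{Corollary~\ref{cor}}).
\item For disturbances with linear mass at both bounds, the doubly logarithmic order is extended to unknown bounds and to regressors that recur near $n$ known points (\textbf{Proposition~\ref{prop:unknown}}). Under the excitation condition of~\cite{source}, a privately randomized rule needs only $O(\sqrt{\ln K})$ selections (\textbf{Theorem~\ref{thm:pe}}).
\end{enumerate}

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:design} presents the rule. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:end} concludes.

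\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, and $x_+=\max\{x,0\}$. Conditional mutual information, in nats, is $I(\cdot\,;\cdot\mid\cdot)$. Positive constants $c,C$ may change between occurrences. They may depend on the dimensions and on the constants in the assumptions, but not on the horizon or the schedule.

\section{Preliminaries and Problem Formulation}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k=\Theta_*z_k+w_k,
\end{equation}
where $x_k\in\mathbb{R}^{n_x}$, $z_k=(x_k,u_k)\in\mathbb{R}^n$ with $n\ge2$, and $\Theta_*=[A\ B]$ has unknown rows $\theta_*^i$. The $k$-th sample is $(z_{k-1},x_k)$. Let $\FF_k$ be generated by $x_0,\dots,x_k$ and $u_0,\dots,u_{k-1}$.

\subsection{Preliminaries}
\begin{assumption}\label{as:noise}
The $w_k$ are i.i.d., $w_k$ is independent of $(\FF_k,u_k)$, and $|w_k(i)|\le\bar w(i)$ for a known vector $\bar w$.
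\end{assumption}
\begin{assumption}\label{as:prior}
A radius $R$ and points $\hat\theta_0^i$ with $\|\hat\theta_0^i-\theta_*^i\|\le R$ are known.
\end{assumption}

For row $i$, a sample with $z=z_{k-1}\ne0$ supplies two \emph{cuts} $\{\theta:\ip{a}{\theta}\le h\}$, where
\begin{equation*}
a=\frac{\varsigma z}{\|z\|},\qquad h=\frac{\varsigma x_k(i)+\bar w(i)}{\|z\|},\qquad \varsigma=\pm1 .
\end{equation*}
The \emph{slack} of a cut is
\begin{equation}\label{eq:slack}
h-\ip{a}{\theta_*^i}=\big(\bar w(i)+\varsigma w_{k-1}(i)\big)/\|z\|\ge0 .
\end{equation}
Its \emph{depth} at a point $\hat\theta$ is the observable quantity
\begin{equation}\label{eq:depth}
D=\ip{a}{\hat\theta}-h=\ip{a}{\hat\theta-\theta_*^i}-\text{slack}.
\end{equation}
The feasible set $P_k^i$ is the intersection of the ball in Assumption~\ref{as:prior} with the cuts of all samples retained up to time $k$. By~\eqref{eq:slack}, it always contains $\theta_*^i$.

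\subsection{Problem Formulation}
\begin{definition}[Selection rule]\label{def:rule}
The \emph{coreset} is the list of retained samples with their times. A \emph{selection rule} decides whether to retain sample $k$ as a measurable function of $k$, that sample, the current coreset and an independent random seed. Its estimates $\hat\theta_k^i$ are functions of $k$, the coreset at time $k$ and the seed.
\end{definition}

The rule of~\cite{source} has this form. So does any recursive estimator, if a sample is counted as retained whenever it changes the estimator's memory. The coreset size therefore also counts memory updates, or transmissions from a sensor that forgets what it does not send. Later deletions do not reduce the count.

Fix $p>0$. It will be the exponent of the disturbance at its bound, with $p=1$ for uniform or truncated Gaussian coordinates.

\begin{definition}[Schedule]
A \emph{schedule} is a nondecreasing function $T:[0,S]\to[1,\infty)$, where $S\ge1$. It demands row errors at most $Re^{-s}$ at time $\lfloor T(s)\rfloor$. Its \emph{margin}, assumed positive, and its \emph{cost} are
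\begin{equation}\label{eq:cost}
\ell(s)=\ln T(s)-ps,\qquad \Lambda=\int_0^S\frac{ds}{\ell(s)} .
\end{equation}
It is \emph{regular} if $|\ell(s)-\ell(s')|\le p|s-s'|$ for all $s,s'$.
\end{definition}

The margin is the logarithm of the ratio between the time allowed and the time, of order $e^{ps}$, in which a cut of slack $e^{-s}$ appears. We consider three questions.

\textbf{Problem 1}: How can a schedule be met with few selections?

\textbf{Problem 2}: How many selections does every rule need?

\textbf{Problem 3}: Do the savings survive an unknown disturbance bound or weaker excitation?

\section{Online Coreset Selection Design}\label{sec:design}
As in~\cite{source}, the rows are treated in parallel, and a sample is retained if any row asks for it. We describe one row, with current estimate $\hat\theta$.

\subsection{Criterion for Coreset Selection}
The rule uses two routines, each lasting exactly $m$ steps.

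\textsc{Sweep}$(r,m)$: At its $j$-th step the threshold is $\rho_j=r(1-j/m)$. Retain the first sample that supplies a cut of depth $D\ge\rho_j$, and replace $\hat\theta$ by $\hat\theta-Da$. Ignore all other samples.

\textsc{Certify}$(r,m)$: For each of the $2n$ signed coordinate vectors $v$, retain the first sample that supplies a cut with $\|a-v\|\le1/(2\sqrt n)$ and $D\ge-2r$.

\begin{proposition}\label{prop:geom}
(i) An update of depth $D$ in \textsc{Sweep} decreases $\|\hat\theta-\theta_*^i\|^2$ by at least $D^2$.
(ii) If \textsc{Certify}$(r,m)$ finds all $2n$ cuts, their intersection has diameter at most $8\sqrt n\,r$.
\end{proposition}
\begin{proof}
The decrease in (i) is $2D\ip{a}{\hat\theta-\theta_*^i}-D^2$, and $\ip{a}{\hat\theta-\theta_*^i}\ge D\ge0$ by~\eqref{eq:depth}. For (ii), let $\hat\theta+y$ satisfy all the cuts, and choose $v$ with $\ip{v}{y}\ge\|y\|/\sqrt n$. The corresponding cut gives $\|y\|/(2\sqrt n)\le\ip{a}{y}\le2r$.
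\end{proof}

\begin{remark}
In~\cite{source}, a normalized depth at the centroid is compared with a fixed negative threshold. A fixed positive threshold could stall, since no cut has depth above $\|\hat\theta-\theta_*^i\|$. A slowly descending threshold stops just below this unknown number, and Proposition~\ref{prop:geom}(i) then removes almost all of the error.
\end{remark}

\subsection{Online Learning Framework}
Algorithm~\ref{alg} runs in epochs of $J$ sweeps. With $J=1$ it certifies the feasible set once, at the end. With $J=n$ it does so in every epoch. Each step takes $O(n)$ operations per row, and the internal state can be recomputed from the coreset and the time, as Definition~\ref{def:rule} requires.

\begin{algorithm}
\caption{Descending-Threshold Selection (row $i$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Schedule $T$ and $J\in\{1,n\}$.
\STATE $\kappa\gets1/(n+2+p(J+1))$, $s\gets0$, $\hat\theta\gets\hat\theta_0^i$.
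\WHILE{$s<S$}
\STATE $\Delta\gets\kappa\ell(s)$, $m\gets\lfloor T(s)/\ell(s)^2\rfloor$.
\FOR{$j=1,\dots,J$}
\STATE \textsc{Sweep}$(Re^{-s},m)$; $s\gets s+\Delta$.
\ENDFOR
\IF{$J=n$ or $s\ge S$}
\STATE \textsc{Certify}$(Re^{-s}/(8\sqrt n),m)$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
The upper bound uses the following conditions.

\begin{assumption}[Tight bound]\label{as:tight}
There is $c_w>0$ such that $\PP(|w_k(i)|\ge\bar w(i)-\epsilon)\ge c_w\epsilon^p$ for all $i$ and $\epsilon\in(0,1]$.
\end{assumption}
\begin{assumption}[Directional excitation]\label{as:dir}
There are $N_u\ge1$, $\beta\in(0,1]$ and $c_z>0$ such that, for every $k$, every $\FF_k$-measurable unit vector $v$ and every $\phi\in(0,1]$, the regressor $z=z_{k+N_u-1}$ satisfies
\begin{equation*}
\PP\big(\|z\|\ge\beta,\ \big\|z/\|z\|-v\big\|\le\phi\ \big|\ \FF_k\big)\ge c_z\phi^{n-1}.
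\end{equation*}
\end{assumption}

Assumption~\ref{as:dir} does not follow from persistent excitation. It does hold for dithered regulation, which is the usual way of producing excitation.

\begin{proposition}
Let $u_k=\bar u_k+\tilde u_k$, with $\bar u_k$ being $\FF_k$-measurable and $\tilde u_k$ independent of $\FF_k$. Let Assumption~\ref{as:noise} hold, and let $w_k$ and $\tilde u_k$ have densities at least $f_0>0$ on the balls of radius $2r_0$ about the origin. Suppose that, for some $N$ and $\epsilon_0\in(0,r_0]$ and all $k$:
(a) $\|x_k\|\le\epsilon_0$ implies $\|\bar u_k\|\le r_0$;
(b) $\|\Theta_*z_{k+N}\|\le r_0$ whenever $w_k,\dots,w_{k+N-1}$ and $\tilde u_k,\dots,\tilde u_{k+N}$ have norms at most $\epsilon_0$.
Then Assumption~\ref{as:dir} holds.
\end{proposition}
\begin{proof}
Given $\FF_k$, the event in (b) has probability bounded below. On this event, $x_{k+N+1}$ has conditional density at least $f_0$ on the $\epsilon_0$-ball. Given a state in that ball, so does $u_{k+N+1}$, by (a). Thus the conditional law of $z_{k+N+1}$ dominates a fixed multiple of Lebesgue measure on the $\epsilon_0$-ball. Take $N_u=N+2$ and $\beta=\min\{1,\epsilon_0/2\}$.
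\end{proof}

Conditions (a) and (b) hold, for example, for any stabilizing linear gain with bounded dither and bounded initial state.

\subsection{Feasible Set Convergence Guarantees}
Assumptions~\ref{as:noise}--\ref{as:dir} are in force in this subsection, and row $i$ is fixed.

\begin{lemma}\label{lem:avail}
Let $v$ be an $\FF_k$-measurable unit vector, $\phi\in(0,1]$, $\epsilon\in(0,R]$ and $m\ge0$. Given $\FF_k$, the probability that none of the next $\lfloor m\rfloor$ samples supplies a cut with $\|a-v\|\le\phi$ and slack at most $\epsilon$ is at most $\exp(1-cm\phi^{n-1}\epsilon^p)$.
\end{lemma}
\begin{proof}
Put $\epsilon'=\beta\epsilon/\max\{1,R\}$. For one sign $\varsigma$ we have $\PP(\bar w(i)+\varsigma w_k(i)\le\epsilon')\ge c_w\epsilon'^p/2$. Apply Assumption~\ref{as:dir} to $\varsigma v$. By~\eqref{eq:slack}, each block of $N_u$ samples supplies the required cut with conditional probability at least $q=c_zc_w\phi^{n-1}\epsilon'^p/2$. Finally, $(1-q)^{\lfloor m/N_u\rfloor}\le\exp(1-qm/N_u)$.
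\end{proof}

\begin{lemma}\label{lem:sweep}
Suppose that $\|\hat\theta-\theta_*^i\|\le r\le R$ when a routine starts, and let $0<r'\le r$. Conditionally on the past:

(i) \textsc{Sweep}$(r,m)$ ends with error at most $r'$, except with probability $\exp\big(1-cmr^p(r'/r)^{n+1+2p}\big)$.

(ii) \textsc{Certify}$(r,m)$ finds all its cuts, except with probability $2n\exp(1-cmr^p)$.
\end{lemma}
\begin{proof}
Let $E=\|\hat\theta-\theta_*^i\|$. The error never increases, so for (i) assume $E>r'$. Set
\begin{equation*}
\lambda=\frac{r'^2}{6r},\qquad \phi=\frac{r'}{2r},\qquad v=\frac{\hat\theta-\theta_*^i}{E}.
\end{equation*}
By~\eqref{eq:depth}, a cut with $\|a-v\|\le\phi$ and slack at most $\lambda$ has depth at least $E(1-\phi^2/2)-\lambda\ge E-2\lambda$ at the starting estimate. The threshold lies in $[E-3\lambda,E-2\lambda]\subset(0,r)$ for at least $\lfloor m\lambda/r\rfloor$ consecutive steps, whose position is determined when the sweep starts.

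If such a cut appears during these steps, the update has occurred by then, with depth at least $E-3\lambda$. The new squared error is at most $E^2-(E-3\lambda)^2\le6\lambda r=r'^2$. Lemma~\ref{lem:avail} now gives (i).

For (ii), a cut of slack at most $r$ has depth at least $-2r$. Apply Lemma~\ref{lem:avail} to each of the $2n$ directions.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:noise}--\ref{as:dir} there is a constant $\lo$ such that, for every regular schedule with $\ell\ge\lo$, Algorithm~\ref{alg} has the following properties for each row $i$.

(i) On every sample path, the number of samples retained for this row is at most
\begin{align*}
&(n+2+3p)\Lambda+2n+1&&\text{if }J=1,\\
&3\big(n+2+p(2n+1)\big)\Lambda+3n&&\text{if }J=n.
\end{align*}

(ii) Except with probability
\begin{equation}\label{eq:fail}
\int_0^S\exp\big(-e^{\kappa\ell(s)/2}\big)\,ds,
\end{equation}
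we have $\|\hat\theta_k^i-\theta_*^i\|\le Re^{-s}$ for all $s\in[0,S]$ and $k\ge\lfloor T(s)\rfloor$.

(iii) On the same event, $\diam P^i_{\lfloor T(s)\rfloor}\le Re^{-s}$ holds for $s=S$ if $J=1$, and for all $s\in[0,S]$ if $J=n$.
\end{theorem}
\begin{proof}
Let epoch $q$ start at level $s_q$. Write $\ell_q=\ell(s_q)$ and $m_q=\lfloor T(s_q)/\ell_q^2\rfloor$, so that $s_{q+1}=s_q+J\kappa\ell_q$. Take $\lo\ge J+2$ large enough that $\min\{1,p\}\kappa\lo\ge2$.

\emph{Size.} For every epoch but the last, regularity gives $\ell\le(1+pJ\kappa)\ell_q$ on $[s_q,s_{q+1}]$. This interval contributes to $\Lambda$ at least
\begin{equation*}
\frac{J\kappa}{1+pJ\kappa}=\frac{J}{n+2+p(2J+1)} .
\end{equation*}
A sweep retains at most one sample and a certification at most $2n$. This proves (i).

\emph{Time.} Fix $q$ and put $t=\ln T(s_q)$. For $j\le q$ we have $\lo\le\ell_j\le t-ps_j$. Since $e^x/x^2$ increases for $x\ge2$,
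\begin{equation*}
m_j\le e^{ps_j}e^{\ell_j}/\ell_j^2\le e^t/(t-ps_j)^2 .
\end{equation*}
The numbers $t-ps_j$ are at least $\lo$ and at least $1$ apart. Hence epoch $q$ ends by time $(J+1)e^t/(\lo-1)\le T(s_q)$.

\emph{Accuracy.} The sweeps of epoch $q$ have radii $r=R\exp(-s_q-j\kappa\ell_q)$, $0\le j<J$. Apply Lemma~\ref{lem:sweep} with $r'=re^{-\kappa\ell_q}/(8\sqrt n)$. Since $p(J-1)+n+1+2p=1/\kappa-1$,
\begin{equation*}
m_qr^p(r'/r)^{n+1+2p}\ge ce^{\kappa\ell_q}/\ell_q^2 .
\end{equation*}
The certification uses the last value of $r'$, and $m_qr'^p$ obeys the same lower bound. If all earlier epochs succeeded, epoch $q$ therefore fails with probability at most
\begin{equation*}
3n\exp\big(1-ce^{\kappa\ell_q}/\ell_q^2\big)\le\exp\big(-e^{\kappa(\ell_q+p)/2}\big),
\end{equation*}
once $\lo$ is large. The right side is at most the integral in~\eqref{eq:fail} taken over a unit subinterval of $[0,S]$ containing $s_q$. These subintervals have disjoint interiors, so~\eqref{eq:fail} bounds the total failure probability.

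After a successful epoch the error is at most $Re^{-s_{q+1}}$, and so is the diameter if the epoch includes a certification. By the time bound, this meets every demand with $s\in[s_q,s_{q+1}]$. Neither quantity increases later.
\end{proof}

\subsection{A Lower Bound on the Expected Coreset Size}
We now take $p=1$ and allow any rule. The learner may also design the input from its coreset.

\begin{assumption}\label{as:lower}
The $w_k$ are i.i.d.\ uniform on $[-1,1]^{n_x}$, and $x_0=0$. The input is $u_k=\Gamma_kx_k+g_k$, where $\Gamma_k,g_k$ are functions of $k$, the seed and the coreset at time $k$. Moreover, $\|(x,\Gamma_kx+g_k)\|\le b_z$ whenever $\|x\|_\infty\le2$.
\end{assumption}

Any bounded exogenous input is covered, since making it part of the seed only helps the rule. Fix any $d\ge1$ entries of the parameter matrix and put
\begin{equation*}
\zeta=\frac1{8n_x},\qquad \varrho=\frac{\min\{R,\zeta/b_z\}}{\sqrt d}.
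\end{equation*}
Let $\mathcal C$ be the cube of matrices whose chosen entries lie in $[-\varrho,\varrho]$ and whose other entries vanish. Choosing all entries gives $d=n_xn$. Choosing only those of $B$ gives linear regression with an arbitrary bounded design.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:lower} hold, and draw $\Theta_*$ uniformly from $\mathcal C$, independently of the disturbances and the seed. For every $\varepsilon>0$ there is $\lo=\lo(\varepsilon,n_x,d,b_z,R)$ with the following property. Let $T$ be any schedule with $\ell\ge\lo$. If a selection rule meets each single demand of $T$ with probability at least $1-\delta\ge1/2$, then the number $N$ of samples it retains by time $T(S)$ satisfies
\begin{equation}\label{eq:lower}
\EE N\ge(1-\delta-\varepsilon)\,d\,\Lambda-\varepsilon .
\end{equation}
In particular, \eqref{eq:lower} holds for some fixed system in $\mathcal C$.
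\end{theorem}

The proof shows that a selection at time $k$ with slack $\eta$ is worth at most about $\ln(k\eta)$ nats. We assign it the interval between $\ln(1/\eta)$ and $\ln k$. The schedule forces every long window on the line to contain a certain total length of these intervals. Integrating over windows then counts the intervals.

We may assume that nothing is retained after time $T(S)$. Write $\Theta$ for the random parameter and $\omega$ for the seed. Set
\begin{equation*}
\mathcal G=[-1+\zeta,1-\zeta]^{n_x},\qquad \mathcal B=[-1-\zeta,1+\zeta]^{n_x}.
\end{equation*}
By induction, $\|\Theta z_k\|_\infty\le\zeta$ and $x_k\in\mathcal B$. On $\mathcal G$, the conditional density of the next state equals $2^{-n_x}$, whatever the parameter and the past.

\emph{Restarts.} Call time $j$ a \emph{restart} if $x_j\in\mathcal G$ or sample $j$ is retained. Time $0$ is a restart. If $k-1$ is a restart, let $O_k$ list the time of the next restart, the state at that time, and the sample retained then, if any. Otherwise let $O_k$ be empty. Then $O_1,\dots,O_k$ determine the coreset at time $k$. Also, $O_1,\dots,O_{k-1}$ determine whether $k-1$ is a restart. If it is, they determine $x_{k-1}$ and involve no later data.

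Let $\mathcal A$ be the set of $k$ such that $k-1$ is a restart and a sample is retained at the next restart. Thus $|\mathcal A|=N$.

\emph{Excursions.} From a restart $k-1$, run the plant until it next enters $\mathcal G$. Use the actual disturbances and the input laws that apply if nothing more is retained. Let $X\in(\mathcal B\setminus\mathcal G)^b$ list the $b\ge0$ states before entry, and let $y\in\mathcal G$ be the entry point. The true trajectory agrees with this excursion up to the next restart.

For a parameter $\Theta'$, the residuals $x_{j+1}-\Theta'z_j$ of the first $b$ transitions are affine functions of $X$. Their coordinates have modulus at most $\zeta$ at $X=0$. Let $\mathcal K_{\Theta'}\subset\mathbb{R}^{n_xb}$ be the convex set on which they all lie in $[-1,1]$. Given $\Theta$ and the past, $(b,X,y)$ has density
\begin{equation}\label{eq:density}
2^{-n_x(b+1)}\mathbf 1\{X\in\mathcal K_\Theta\}
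\end{equation}
on $(\mathcal B\setminus\mathcal G)^b\times\mathcal G$. The law of $(b,y)$ does not depend on $\Theta$. Let $\eta_k$ be one minus the largest modulus of these residual coordinates at the true parameter, with $\eta_k=1$ if $b=0$. Put
\begin{equation*}
\sigma_k=\ln(1/\eta_k),\qquad \tau_k=\ln k .
\end{equation*}

\emph{Localization.} For $s\in\mathbb{R}$, divide $\mathcal C$ into $\lceil e^s\rceil^d$ equal cubes, and let $Q_s$ be the one containing $\Theta$. At a restart $k-1$, let $\pi$ be the law of $\Theta$ given $\mathcal H_k=(\omega,Q_s,O_1,\dots,O_{k-1})$. Define
\begin{equation*}
F_k=F(X)=\pi\{\Theta':X\in\mathcal K_{\Theta'}\}.
\end{equation*}
Note that $F_k$ depends on $s$, whereas $\mathcal A$ and $\sigma_k$ do not. The residuals of two parameters in $Q_s$ differ by at most $2\zeta/\lceil e^s\rceil$. Hence
\begin{equation}\label{eq:cutting}
F_k<1\quad\Longrightarrow\quad \eta_k<\min\{e^{-s},1/4\}.
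\end{equation}

\begin{lemma}\label{lem:thin}
If $k-1$ is a restart, then for all $x,\epsilon>0$,
\begin{equation*}
\PP(F_k<1,\ \eta_k\le x,\ F_k\le\epsilon\mid\mathcal H_k)\le10n_x\,x\,\epsilon .
\end{equation*}
\end{lemma}
\begin{proof}
By~\eqref{eq:cutting} we may take $x\le1/4$ and $b\ge1$. Fix $b$. Dilating $X$ keeps each of its states outside $\mathcal G$. We can therefore write $X=\lambda Y$ with $\lambda\in(0,1]$ and
\begin{equation*}
Y\in\mathcal Y=(\mathcal B\setminus\mathcal G)^b\cap\partial(\mathcal B^b).
\end{equation*}
With $dY$ denoting surface measure, $dX=(1+\zeta)\lambda^{n_xb-1}d\lambda\,dY$.

Fix $Y$. The set of $\lambda\ge0$ with $\lambda Y\in\mathcal K_\Theta$ is an interval $[0,\lambda_\Theta]$. Suppose that $\lambda\le1$ lies in this interval and gives $\eta_k\le x$. Some signed residual is then at most $\zeta$ at $0$ and at least $1-x$ at $\lambda$. It is affine along the ray, with slope at least $1/2$. Therefore $\lambda\in[\lambda_\Theta-2x,\lambda_\Theta]$.

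Moreover, $F(\lambda Y)\ge\pi\{\Theta':\lambda_{\Theta'}\ge\lambda_\Theta\}$. The parameters $\Theta$ for which this upper tail is at most $\epsilon$ have $\pi$-measure at most $\epsilon$. For fixed $Y$, the event in the lemma thus has $(\pi\otimes d\lambda)$-measure at most $2x\epsilon$.

The area of $\mathcal Y$ is at most $2n_xb(2+2\zeta)^{n_x-1}\operatorname{vol}(\mathcal B\setminus\mathcal G)^{b-1}$, and
\begin{equation*}
2^{-n_x}\operatorname{vol}(\mathcal B\setminus\mathcal G)\le e^{1/8}-7/8<1/2 .
\end{equation*}
By~\eqref{eq:density}, length $b$ contributes at most $2x\epsilon\,n_xb\,e^{1/8}2^{1-b}$. Since $\sum_bb2^{1-b}=4$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:window}
For real $s,t$ with $L=t-s\ge1$, define
\begin{equation*}
W(s,t)=\EE\sum_{k\in\mathcal A}\mathbf 1\{\sigma_k,\tau_k\in[s,t]\}\big(|\tau_k-\sigma_k|+2\ln L\big).
\end{equation*}
Then $I\big(\Theta;(O_k)_{k\le e^t}\mid\omega,Q_s\big)\le W(s,t)+350n_x$.
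\end{lemma}
\begin{proof}
We use the chain rule, in which only restarts contribute. Condition on $\mathcal H_k$ at a restart, and also reveal $(b,y)$, which is independent of $\Theta$. Let $\mathcal X$ be the set of paths $X$ for which the rule retains a sample during the excursion, including its entry step. Put $X'=X$ on $\mathcal X$ and $X'=\emptyset$ otherwise. Then $O_k$ is a function of $(b,y,X')$, and $k\in\mathcal A$ exactly when $X\in\mathcal X$.

Given $(b,y)$ and $\Theta$, the path has density $\mathbf 1\{X\in\mathcal K_\Theta\}$ with respect to a measure $\mu$ that does not depend on $\Theta$. Its marginal density is $F$. Let $q_\Theta=1-\mu(\mathcal X\cap\mathcal K_\Theta)$ and $\bar q=\int q_\Theta\,d\pi$. The information in $X'$ equals
\begin{equation*}
\EE\Big[\mathbf 1_{\mathcal X}\ln\frac1F\Big]+\int q_\Theta\ln\frac{q_\Theta}{\bar q}\,d\pi .
\end{equation*}
By Fubini's theorem, $q_\Theta\le q^*=1-\mu(\mathcal X\cap\{F=1\})$ for $\pi$-almost every $\Theta$. The second term, which accounts for silence, is therefore at most
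\begin{equation*}
\bar q\ln(q^*/\bar q)\le q^*-\bar q=\PP(X\in\mathcal X,\ F<1).
\end{equation*}
Thus the information in the lemma is at most
\begin{equation}\label{eq:sum}
\EE\sum_{k\le e^t}\mathbf 1\{k\in\mathcal A,\ F_k<1\}\ln(e/F_k).
\end{equation}

Integrating the tail bound of Lemma~\ref{lem:thin} gives, for $x>0$ and real $\alpha$,
\begin{multline}\label{eq:tail}
\EE\big[\mathbf 1\{k\in\mathcal A,F_k<1,\eta_k\le x\}(\ln(e/F_k)-\alpha)_+\big]\\
\le10e\,n_x\,x\,e^{-\alpha}.
\end{multline}
Every nonzero term of~\eqref{eq:sum} has $\sigma_k>s$ by~\eqref{eq:cutting}. There are at most $e^s$ indices with $\tau_k<s$. By~\eqref{eq:tail} with $x=e^{-s}$ and $\alpha=0$, they contribute at most $10en_x$. Likewise, taking $x=e^{-t}$, the terms with $\sigma_k>t$ contribute at most $10en_x$.

The remaining terms have $\sigma_k,\tau_k\in[s,t]$. Split them according to $\sigma_k\in[s+j,s+j+1)$, for integers $0\le j\le L$. On this event,
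\begin{equation*}
\alpha:=\tau_k-s-j-1+2\ln L\le|\tau_k-\sigma_k|+2\ln L .
\end{equation*}
By~\eqref{eq:tail} with $x=e^{-s-j}$, the expected excess over $\alpha$ is at most $10e^2n_x/(kL^2)$. There are at most $L+1$ values of $j$, and $\sum_{e^s\le k\le e^t}1/k\le L+1$. These terms therefore contribute at most $W(s,t)+40e^2n_x$. Finally, $20e+40e^2<350$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t-s\ge1$, and let $v\in[0,S]$ satisfy $\ln T(v)\le t$. The estimate at time $\lfloor T(v)\rfloor$ is a function of $\omega$ and $(O_k)_{k\le e^t}$. With probability at least $1-\delta$, all its entries are within $Re^{-v}$ of those of $\Theta$. If $\Theta$ is replaced by an independent uniform point of $Q_s$, this event has probability at most $(2Re^{s_+-v}/\varrho)^d$. The data-processing inequality for relative entropy gives the Fano bound
\begin{multline*}
I\big(\Theta;(O_k)_{k\le e^t}\mid\omega,Q_s\big)\\
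\ge(1-\delta)d\big(v-s_+-\ln(2R/\varrho)\big)-\ln2 .
\end{multline*}
Put $C_0=\ln(2R/\varrho)+2(350n_x+1)$. Lemma~\ref{lem:window} yields $W(s,t)\ge(1-\delta)d(v-s_+-C_0)$. Taking the supremum over $v$ and using $W\ge0$, we obtain
\begin{equation}\label{eq:window}
W(s,t)\ge(1-\delta)d\int_{[C_0,S]}\!\!\mathbf 1\{s\le v-C_0,\ \ln T(v)\le t\}\,dv .
\end{equation}

Integrate~\eqref{eq:window} against $2(t-s)^{-3}\,ds\,dt$ over $\{t-s\ge\lo\}$. The windows $[s,t]$ that contain a given interval of length $x>0$ have total weight at most
\begin{equation}\label{eq:kin}
\int_x^\infty\frac{2(L-x)}{L^3}\,dL=\frac1x,
\end{equation}
with equality when $x\ge\lo$.

On the left, each $k\in\mathcal A$ contributes at most $1$ through the term $|\tau_k-\sigma_k|$, by~\eqref{eq:kin}. Through the term $2\ln L$ it contributes at most $\int_{\lo}^\infty4L^{-2}\ln L\,dL$. On the right, the interval $[v-C_0,\ln T(v)]$ has length $\ell(v)+C_0\ge\lo$. Hence
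\begin{align*}
\Big(1+\frac{4(1+\ln\lo)}{\lo}\Big)\EE N
&\ge(1-\delta)d\int_{[C_0,S]}\frac{dv}{\ell(v)+C_0}\\
&\ge\frac{(1-\delta)d\,\lo}{\lo+C_0}\Big(\Lambda-\frac{C_0}{\lo}\Big).
\end{align*}
Taking $\lo$ large proves~\eqref{eq:lower}.
\end{proof}

\subsection{Accuracy--Complexity Trade-off}
The two theorems apply to a common class. Take all $d=n_xn$ entries unknown in $\mathcal C$, uniform disturbances, and i.i.d.\ inputs uniform on $[-1,1]^{n-n_x}$. Given $\FF_k$, the regressor $z_{k+1}$ has density $2^{-n}$ on $[-7/8,7/8]^n$. Thus Assumptions~\ref{as:noise}--\ref{as:dir} hold with $p=1$, uniformly over $\mathcal C$.

\begin{table}[ht]
\centering
\caption{Four schedules for $p=1$ and fixed $\alpha\in(0,1/2]$.}\label{tab}
\begin{tabular}{lll}
\toprule
Error & Due at & Cost $\Lambda$\\
\midrule
$C/K$ & time $K$ & $\ln\ln K+O(1)$\\
$RK^{-1+\alpha}$ & time $K$ & $\ln(1/\alpha)$\\
$Ck^{-1+\alpha}$ & all $k\le K$ & $\frac{1-\alpha}{\alpha}\ln\ln K+O(1)$\\
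$R(\ln K)/k$ & all $k\le K$ & $\ln K/\ln\ln K-1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
Fix $\delta\in(0,1/2]$, let $p=1$ and $d=n_xn$, and take $C$ sufficiently large. For each line of Table~\ref{tab}, the following hold as $K\to\infty$.

(i) Under Assumptions~\ref{as:noise}--\ref{as:dir}, Algorithm~\ref{alg} with $J=1$ retains at most
\begin{equation*}
(1+5/n)\,d\,\Lambda+2d+n_x
\end{equation*}
samples. With probability at least $1-\delta$ it attains the stated errors, and each $\diam P_K^i$ obeys the bound stated for time $K$.

(ii) In the setting of Theorem~\ref{thm:lower}, every rule that attains the stated errors with probability at least $1-\delta$ retains at least $(1-\delta-o(1))\,d\,\Lambda$ samples in expectation.
\end{corollary}
\begin{proof}
For the first two lines use $T\equiv K$, with $S=\ln K-\lo$ and $S=(1-\alpha)\ln K$, respectively. For the last two use $T(s)=e^{\lo+s/(1-\alpha)}$ and $T(s)=e^s\ln K$, with $T(S)=K$. These schedules are regular, and~\eqref{eq:cost} gives the listed costs. The integral~\eqref{eq:fail} is below $\delta/n_x$ when $\lo$ and $K$ are large. This proves (i).

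For (ii), apply Theorem~\ref{thm:lower} with an arbitrary $\varepsilon$. In the second and fourth lines the least margin tends to infinity. In the other two, enlarging $\lo$ only weakens the demands and changes $\Lambda$ by $O(1)$.
\end{proof}

\begin{remark}
Suppose that error $C/k$ is demanded at \emph{every} $k\le K$. Theorem~\ref{thm:lower} then applies with a constant margin and forces $\Omega(\ln K)$ selections. The logarithm is thus the cost of staying within a constant factor of the full-data rate at all times. In contrast, for $\alpha<1/2$, the second line of Table~\ref{tab} improves on the least-squares order $K^{-1/2}$ with a coreset whose size does not depend on $K$.
\end{remark}

\section{Extensions and Discussion}\label{sec:ext}
The upper bounds never use the fact that $z_k$ contains $x_k$. They apply equally to output regressions and to known nonlinear features, whenever the regressor meets the stated excitation condition. We now relax two other requirements.

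\subsection{Extension to Unknown Disturbance Bounds}
\begin{proposition}\label{prop:unknown}
Let Assumptions~\ref{as:noise} and~\ref{as:prior} hold, except that only $\bar w(i)\le R$ is known. Suppose that $\PP(\pm w_k(i)\ge\bar w(i)-\epsilon)\ge c_w\epsilon$ for both signs and $\epsilon\in(0,1]$. Suppose also that, for known linearly independent $v_1,\dots,v_n$ and $\chi\ge0$,
\begin{equation*}
\PP(\|z_{k+N_u-1}-v_j\|\le\phi\mid\FF_k)\ge c_z\phi^\chi
\end{equation*}
for all $k$, $j$ and $\phi\in(0,1]$. For every $\delta>0$ there is $C$ such that, for each $K\ge3$, a rule retaining at most $2n(\chi+3)\ln\ln K$ samples estimates $\theta_*^i$ and $\bar w(i)$ within $C/K$ at time $K$, with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Suppose that $\hat\theta$ and $\hat w$ have errors at most $r$, where initially $r=R$. Put $B_0=1+\max_j\|v_j\|$. For $j\in[n]$ and $\varsigma=\pm1$, define
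\begin{align*}
Y&=\varsigma\big(x_k(i)-\ip{z_{k-1}}{\hat\theta}\big)-\hat w,\\
Y^*&=\varsigma\ip{v_j}{\theta_*^i-\hat\theta}+\bar w(i)-\hat w .
\end{align*}
Then $|Y^*|\le B_0r$. If $\|z_{k-1}-v_j\|\le\phi$, then $Y$ is within $\phi r$ of $Y^*-(\bar w(i)-\varsigma w_{k-1}(i))$.

Lower a threshold linearly from $B_0r$ to $-(B_0+3)r$ over $m$ steps. Retain the first sample with $\|z_{k-1}-v_j\|\le\phi$ whose $Y$ reaches the threshold. While the threshold lies in $[Y^*-3\phi r,Y^*-2\phi r]$, such a regressor qualifies whenever $\bar w(i)-\varsigma w_{k-1}(i)\le\phi r$. As in Lemma~\ref{lem:avail}, we obtain a sample with $|Y-Y^*|\le3\phi r$, except with probability $\exp(1-cmr\phi^{\chi+2})$. Doing this for all $2n$ pairs $(j,\varsigma)$, and taking sums and differences, gives new estimates with errors at most $C_1\phi r$, where $C_1\ge1$ is a constant.

With $\ell=\ln(rK)$, choose $m=\lfloor K/\ell^2\rfloor$ and $\phi=e^{-\ell/(\chi+3)}/C_1$. Repeat while $\ell\ge\lo$. Each repetition multiplies $\ell$ by $1-1/(\chi+3)$. For large $\lo$, there are at most $(\chi+3)\ln\ln K$ repetitions, and they last at most $2nK\sum\ell^{-2}\le K$ steps. Their failure probabilities $2n\exp(1-ce^{\ell/(\chi+3)}/\ell^2)$ sum to at most $\delta$. At the end, $r<e^{\lo}/K$.
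\end{proof}

The case $\chi=0$ covers finite impulse response models driven by i.i.d.\ binary inputs. The case $\chi=n$ covers regressors whose conditional density is bounded below on some known ball.

\subsection{Extension to Persistently Exciting Regressors}
Under persistent excitation alone, a direction may disappear just as the threshold passes its critical value. We handle this by choosing the time scale of the sweep at random, a device familiar from prediction of arbitrary sequences~\cite{drucker}.

\begin{theorem}\label{thm:pe}
Let Assumptions~\ref{as:noise} and~\ref{as:prior} hold. Suppose that, on every path, $\|z_k\|\le b_z$ and $\sum z_kz_k^\top\succeq N_u\beta^2I$ over every $N_u$ consecutive steps. Suppose also that
\begin{equation*}
c_w\epsilon\le\PP(\pm w_k(i)\ge\bar w(i)-\epsilon)\le C_w\epsilon
\end{equation*}
for both signs, all $i$ and $\epsilon\in(0,1]$. The input may depend on all past data, but the data stream must be independent of the seed. For every $\delta>0$ there is $C$ such that, for each $K\ge3$, a randomized rule retains at most $C\sqrt{\ln K}$ samples and achieves $\max_i\diam P_K^i\le C/K$ with probability at least $1-\delta$.
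\end{theorem}
\begin{proof}
Fix a row and omit its index. For each unit vector $v$, any $N_u$ consecutive regressors include one with $|\ip{z}{v}|\ge\beta$. Suppose that $\|\hat\theta-\theta_*\|\le r\le R$ and $\ell=\ln(rK)\ge\lo$. Put
\begin{equation*}
m=\lfloor K/\ell^3\rfloor,\qquad \phi=e^{-c_1\sqrt\ell}.
\end{equation*}
We choose $c_1$ small and then $\lo$ large.

\emph{Step 1: a probe.} Given a unit vector $v$, we construct a procedure that lasts at most $m$ steps and retains at most one sample, always with $|\ip{z}{v}|\ge\beta$. With conditional probability at least $1-1/(4n)$, it retains a sample with $\bar w-w\le3\phi r$.

Split $\{z:\|z\|\le b_z,\ |\ip{z}{v}|\ge\beta\}$ into $M=\lceil\phi^{-n-1}\rceil$ cells of diameter at most $\phi$, some possibly empty. Take $M$ equally spaced thresholds descending from $b_zr$ to $-(b_z+3)r$. Their spacing is at most $\phi r$. They will be compared with
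\begin{equation*}
Y=x_k(i)-\ip{z}{\hat\theta}-\bar w=\ip{z}{\theta_*-\hat\theta}-(\bar w-w).
\end{equation*}
For a nonempty cell, let $Y^*$ be the supremum of $\ip{z}{\theta_*-\hat\theta}$ over it. Fix a \emph{critical} threshold in $[Y^*-3\phi r,Y^*-2\phi r]$; for empty cells choose any threshold. Within the cell, $\bar w-w\le\phi r$ ensures that $Y$ reaches the critical threshold, and reaching it implies $\bar w-w\le3\phi r$. Reaching any threshold implies $\bar w-w\le(2b_z+3)r$.

Set $\xi=1/(10n)$ and $G=1+\lceil3\ln M/\ln(1+\xi)\rceil$. For $0\le j\le G$, put
\begin{equation*}
t_j=M^{-5(G-j)},\quad \mu_j=\frac{M^2}{rt_j},\quad L_j=N_u\lceil M\mu_0\rceil M^j .
\end{equation*}
A \emph{trial} occupies a block of steps numbered $1,\dots,L_G$. Independently draw a uniform cell, a uniform integer start in $(-2L_G,L_G]$, and a level $j<G$ with probability $\pi_j\propto(1+\xi)^{-j}$. From that start, use the $M$ thresholds in order, each for a slot of $L_j$ steps. Ignore steps outside the block. A sample is \emph{eligible} if its regressor lies in the cell, $Y$ reaches the current threshold, and an independent coin of bias $t_j$ shows heads. Retain the first eligible sample. The trial is \emph{good} if this happens by the end of the critical slot, and \emph{bad} if it happens later.

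Call a pair consisting of a cell and an interval of $L_j$ integers \emph{$j$-heavy} if at least $\mu_j$ steps of the interval lie in the block and have their regressor in the cell. Let $\nu_j$ be the expected number of $j$-heavy pairs, given the past before the trial, divided by $3ML_G$. An interval of length $L_{j+1}$ containing a $j$-heavy interval is $(j+1)$-heavy. By excitation, every interval of length $L_0$ inside the block is $0$-heavy for some cell. Hence
\begin{equation*}
1/(6M)\le\nu_0\le\dots\le\nu_G\le1 .
\end{equation*}

The data are independent of the draws, and all heavy intervals start in $(-L_G,L_G]$. Given $j$, the critical slot is therefore $j$-heavy with probability exactly $\nu_j$. The whole sweep is $(j+1)$-heavy with probability exactly $\nu_{j+1}$.

Each disturbance is independent of its regressor and the past. Thus the probability that the critical slot is $j$-heavy but has no eligible sample is at most $\exp(-c\mu_jt_j\phi r)\le e^{-cM}$. The probability of an eligible sample when the sweep is not $(j+1)$-heavy is at most $C\mu_{j+1}t_jr=CM^{-3}$, by a union bound over the first $\lfloor\mu_{j+1}\rfloor$ visits to the cell. With $\bar\nu=\sum_j\pi_j\nu_j$, we obtain
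\begin{align*}
\PP(\text{good})&\ge\bar\nu-e^{-cM}\ge1/(7M),\\
\PP(\text{bad})&\le\textstyle\sum_j\pi_j(\nu_{j+1}-\nu_j)+CM^{-3}\\
&\le\xi\bar\nu+CM^{-3}\le2\xi\,\PP(\text{good}).
\end{align*}
Here we used $\pi_j=(1+\xi)\pi_{j+1}$ and $\pi_{G-1}\le M^{-3}$.

Run up to $M^2$ trials, stopping at the first retention. The probability of a bad retention or of none is at most $2\xi+e^{-M/7}\le1/(4n)$. For small $c_1$, the duration is at most
\begin{equation*}
M^2L_G\le2N_uM^{6G+5}/r\le e^{Cc_1^2\ell}/r\le m .
\end{equation*}

\emph{Step 2: contraction.} A \emph{round} runs $n$ probes, each with $v$ orthogonal to the regressors already retained in that round. It is abandoned if a probe retains nothing. Otherwise the $n$ regressors form a matrix with determinant of modulus at least $\beta^n$, and hence with bounded inverse. Solve $\ip{z}{\theta'}=x_k(i)-\bar w$ on these samples. With probability at least $3/4$, this produces $\theta'$ with error at most $r'=C\phi r$.

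Test $\theta'$ for $m$ steps. Retain the first sample whose residual exceeds $\bar w+b_zr'$ in modulus, and accept $\theta'$ if there is none. An estimate with error at most $r'$ is always accepted. If the error exceeds $2b_zr'/\beta$, each block of $N_u$ steps rejects it with conditional probability at least $cr'$. It is then accepted with probability at most $\exp(1-ce^{\ell/2})$.

An \emph{epoch} repeats rounds until acceptance, at most $\lceil\ell\rceil$ times, and replaces $(\hat\theta,r)$ by $(\theta',2b_zr'/\beta)$. It fails with probability at most $4^{-\ell}+\lceil\ell\rceil\exp(1-ce^{\ell/2})$. It lasts at most $CK/\ell^2$ steps and lowers $\ell$ by at least $c_1\sqrt\ell/2\ge1$.

Starting from $r=R$, we reach $\ell<\lo$ in $O(\sqrt{\ln K})$ epochs. For large $\lo$, they last at most $K/2$ steps in total, and their total failure probability is as small as we wish. Until a failure, an epoch uses at most $4/3$ rounds on average, each retaining at most $n+1$ samples. By Markov's inequality, halting after a large multiple of $\sqrt{\ln K}$ rounds adds an arbitrarily small failure probability.

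\emph{Step 3: certification.} Put $r=e^{\lo}/K$. We may assume $r\le R$, since otherwise the initial ball suffices. For each $v$ in a fixed $\beta/(2b_z)$-net of the unit sphere, use the remaining steps to retain the first cut with $\ip{a}{v}\ge\beta/b_z$ and depth at least $-2r$. Each block supplies one with conditional probability at least $cr$. All are therefore found, except with probability $C\exp(-ce^{\lo})$. As in Proposition~\ref{prop:geom}(ii), they confine the feasible set to within $4b_zr/\beta$ of $\hat\theta$. A union bound over the rows completes the proof.
\end{proof}

\subsection{Scope of the Results}
The guarantees concern the estimation error and the diameter of the feasible set. They do not assert that the retained polytope reproduces the shape of the full-data polytope. The required margin $\lo$ depends on the dimensions and has not been optimized, so the constant in $C/K$ and the horizons at which the savings appear may be large. The lower bound is a minimax statement for $p=1$. It restricts the controller because a controller with its own record of all the data could encode an estimate in the input.

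\section{Conclusion and Future Directions}\label{sec:end}
For uniform disturbances and directional excitation, we have identified the integral~\eqref{eq:cost} as the minimax number of selections per parameter for regular schedules with large margin and cost. The leading constant is determined within a factor $1+5/n$ as the failure probability vanishes. At a known horizon, the full-data rate needs only doubly logarithmically many selections.

Two questions remain open. Under the assumptions of Theorem~\ref{thm:pe}, the optimal order lies between $\ln\ln K$ and $\sqrt{\ln K}$, and we do not know where. For $p\ne1$, we have proved only the upper bound.

\end{document}
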